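# The Cost of a Memoryless Extension: Sharp Bounds for Emulating the Itô Branched Signature under Latent Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali and Feng propose to emulate the branched signature of a path $X$ by the classical signature of $(t,X_t,\Phi(t,X_t))$, where $\Phi$ is a neural network. We determine how far this can go for smooth $\Phi$, in continuous time and in mean square. The input $X$ is a scalar log-price whose unobserved volatility is driven by an independent fractional Brownian motion.

First, linear models of such extensions approximate all level-$N$ Itô branched models if and only if their level is at least $N+2\lfloor N/2\rfloor$. Second, we find the optimal error for the quadratic variation. Fix a level $k\ge4$, let $\Phi$ have $m>k$ coordinates, and let $M$ bound the derivatives of $\Phi$ and the weights, with $M$ at least a fixed power of $m$. The best mean squared error has order $1/(m^{\lfloor k/2\rfloor}\log M)$ for linear readouts and $1/(m^k\log M)$ for locally Lipschitz readouts. For a fixed number $L\ge2$ of level-two layers of total width $3\le w\le m^2$, it has order $1/(w\log M)$. At fixed dimension and level, accuracy $\varepsilon$ therefore requires $M$ to be exponential in $\varepsilon^{-2}$.

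## 1. Introduction

**Background and motivation.** The branched signature [Gubinelli, 2010] records the tree-indexed integrals of a path when integration by parts fails. It can be read off from the classical signature of a path in a larger space [Hairer and Kelly, 2015]. For observed data the additional coordinates are unknown, and [Ali and Feng, 2025, Section 4.2] propose to learn them with a network $\Phi$ applied to the current value of the time-extended path:

$$
(t,X_t)\ \longrightarrow\ \bar X_t=(t,X_t,\Phi(t,X_t))\ \longrightarrow\ \mathbf{Sig}^k(\bar X)_{0t}\ \longrightarrow\ \text{readout}.
$$

To reduce the cost, they also replace $\mathbf{Sig}^k$ by a stack of level-two models. We call $\bar X$ a *memoryless extension*. Their paper gives no guarantee that it recovers branched information. We ask which level, dimension and weights this requires.

The first test is an Itô process $X$ with $X_0=0$. Its quadratic variation

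$$
Q_t=X_t^2-2\int_0^tX_s\,dX_s \tag{1.1}
$$

is a branched model of level two. If the spot variance is a smooth function $\psi(t,X_t)$ of the observed state, then $\Phi=\psi$ makes $Q$ a classical model of level two. The problem has content when the volatility is *latent*, as it is for a price observed on its own.

The closest earlier results are qualitative, or use extensions with memory. Universality is proved in [Ceylan et al., 2026] once the bracket has been appended to the path, and [Thompson et al., 2026] note that a geometric representation must be given the bracket separately. The lead-lag transform recovers it through a delay [Flint et al., 2016]. Learned augmentations go back to [Kidger et al., 2019], and a learned extension is used for branched kernels in [Ali et al., 2026]. Rates for signature expansions are studied in [Horvath et al., 2026] and [Abi Jaber et al., 2026]. We know of no earlier lower bound for this problem that is uniform over the extension map.

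**Main results.** Let $X$ follow the latent volatility model of Definition 2.5. This class contains the log-price in the rough volatility model of Ali and Feng, with independent drivers. All signatures are taken in continuous time.

Our first result is the exact level. Linear models of smooth memoryless extensions approximate every level-$N$ branched model of $(t,X)$ in mean square if and only if their level is at least

$$
k_N=N+2\lfloor N/2\rfloor .
$$

At level $k_N$, the two coordinates $e^{\lambda t},e^{-\lambda t}$ suffice (Theorem 4.1). Below it, the error is bounded away from zero for all dimensions and weights (Theorem 3.8). In particular, $Q$ requires level four.

Our second result is the optimal error for $Q_1$ (Theorems 3.6 and 4.2). Let $m$ be the dimension of $\Phi$, and let $M$ be the size of the model in the sense of Definitions 2.3 and 2.4. For fixed $k$ or $L$, and $M$ at least a fixed power of $m$, the following orders are sharp up to constants.

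| Model | Range | Best mean squared error |
|---|---|---|
| Level $k$, linear readout | $k\ge4$, $m>k$ | $1/(m^{\lfloor k/2\rfloor}\log M)$ |
| Level $k$, locally Lipschitz readout | $k\ge4$, $m>k$ | $1/(m^{k}\log M)$ |
| $L$ level-two layers, total width $w$ | $L\ge2$, $m\ge3$, $3\le w\le m^2$ | $1/(w\log M)$ |

The lower bounds hold for each fixed law, even when $\Phi$ is tailored to it. The upper bounds use explicit extensions that do not depend on the law.

The factor $\log M$ has the following origin. Each model is computed by a system that preserves volume in a state space of some dimension $D$. The Fisher information that such a state carries about the volatility is bounded by the entropy it has gained. Volume preservation prevents entropy from being discarded, and the state has room for only $O(D\log M)$ of it.

This comparison is in the spirit of the thermodynamic uncertainty relation [Barato and Seifert, 2015] and its Cramér–Rao derivation [Hasegawa and Van Vu, 2019]. Related estimates for Fokker–Planck equations with different diffusion coefficients appear in [Bogachev et al., 2016]. We prove the degenerate version that we need directly.

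Section 2 defines the models. Section 3 proves the lower bounds, and Section 4 constructs extensions that attain them. Section 5 applies the results to rough volatility and discusses their scope.

## 2. Preliminaries

Time runs over $[0,1]$, and $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm. Constants $c,C>0$ may change from line to line. They may depend on the law of $X$, the target, $p$, the levels $k,N$ and the depth $L$. They never depend on $\Phi$, $m$, $w$, $M$ or $\lambda$.

### 2.1. Signature and branched signature of an Itô process

For a continuous semimartingale $Y$, let $\mathbf{Sig}(Y)_{0t}$ be its Stratonovich signature and $\mathbf{Sig}^k(Y)_{0t}$ its truncation at level $k$. A *model of level $k$* of $Y$ is a process

$$
\mathbf S^k_\ell(Y)_{0t}=\sum_{|\mathbf w|\le k}\ell_{\mathbf w}\,\langle\mathbf{Sig}(Y)_{0t},\mathbf w\rangle .
$$

We often use the following consequence of the shuffle identity. If $P,P'$ are models of levels $j,j'$, then $PP'$ and $\int P\circ dP'$ are models of level $j+j'$. The sum of the absolute values of the coefficients is submultiplicative under both operations, up to a constant depending on $j,j'$.

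For $dP=p^0dt+p^1dB$, with $B$ a Brownian motion, put $\|P\|_{(p)}=\sup_t(\|p^0_t\|_p+\|p^1_t\|_p)$. If $P_0=0$ and $p\ge2$, the Burkholder–Davis–Gundy and Hölder inequalities give

$$
\sup_t\|P_t\|_p\le C\|P\|_{(p)},\qquad \Big\|\int P\circ dP'\Big\|_{(p)}\le C\|P\|_{(2p)}\|P'\|_{(2p)}. \tag{2.1}
$$

**Definition 2.1.** A real process $dX_t=b_t\,dt+\sqrt{v_t}\,dB_t$ with $X_0=0$ is a *regular Itô process* if $\|X\|_{(p)}<\infty$ for all $p\ge2$. We write $Q_t=\int_0^tv_s\,ds$.

Put $X^0_t=t$ and $X^1=X$. The Itô branched signature is indexed by forests with labels in $\{0,1\}$. It is multiplicative on forests, and

$$
\langle\mathbf{BSig}_{0t},[\tau]_i\rangle=\int_0^t\langle\mathbf{BSig}_{0s},\tau\rangle\,dX^i_s ,
$$

where $[\tau]_i$ joins the forest $\tau$ to a new root labelled $i$. A *branched model of level $N$* is a linear combination of the coordinates with at most $N$ vertices. We record a standard form of the Itô–Stratonovich conversion.

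**Lemma 2.2.** *Give the letters $t,X,Q$ the weights $1,1,2$. Every branched model of level $N$ is a linear combination of coordinates of $\mathbf{Sig}(t,X,Q)$ of weight at most $N$, with coefficients independent of $X$.*

*Proof.* We induct on forests. Shuffles add weights, and integration in $t$ adds one. The Itô integral of the coordinate $\mathbf w$ against $X$ is the coordinate $\mathbf wX$, minus half the coordinate $\mathbf w'Q$ when $\mathbf w=\mathbf w'X$. Both words have weight one more than $\mathbf w$. ∎

### 2.2. Memoryless extensions and their models

Let $\mathcal C$ be the algebra of smooth functions on $[0,1]\times\mathbb R$ whose derivatives of each order have polynomial growth in $x$, uniformly in $t$.

**Definition 2.3.** A *memoryless extension of dimension $m\ge1$* is a path $\bar X_t=(t,X_t,\Phi(t,X_t))$ with $\Phi\in\mathcal C^m$. It has *size at most $M$* if $|\partial_t\Phi^i|$, $|\partial_x\Phi^i|$ and $|\partial_x^2\Phi^i|$ are at most $M(1+|x|)$ for every $i$.

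**Definition 2.4.** Let $\bar X$ range over the extensions of dimension $m$ and size at most $M$.

1. The class $\mathcal L(m,k,M)$ consists of the variables $F=\mathbf S^k_\ell(\bar X)_{01}$ with all $|\ell_{\mathbf w}|\le M$.
2. The class $\mathcal N(m,k,M)$ consists of the variables $F=g(\mathbf{Sig}^k(\bar X)_{01})$ where, in Euclidean norm,
$$|g(z)-g(z')|\le M(1+|z|+|z'|)\,|z-z'|. \tag{2.2}$$
3. The class $\mathcal I(m,L,w,M)$ consists of the variables $F=Z^w_1$, where $Z^1,\dots,Z^w$ are scalar paths grouped into at most $L$ consecutive layers. Each $Z^i$ is a level-two model, with coefficients bounded by $M$, of the path formed by $\bar X$ and all earlier layers.

### 2.3. The latent volatility model

**Definition 2.5.** The *latent volatility model* is

$$
dX_t=\mu(B^H_t)\,dt+\sqrt{\psi(B^H_t)}\,dB_t,\qquad X_0=0 .
$$

Here $B^H$ is a fractional Brownian motion of any index $H\in(0,1)$, independent of $B$. The functions $\mu,\psi\in C^1(\mathbb R)$ grow at most exponentially, $\psi>0$, and $\psi'(0)\ne0$.

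This is a regular Itô process. Replacing $B^H$ by $-B^H$ if necessary, we fix $\gamma>0$ such that $\psi'\ge c$ on $[-2\gamma,2\gamma]$.

For a continuous function $\omega$, let $X^\omega$ be the Gaussian process obtained by putting $\omega$ in place of $B^H$, and let $Q(\omega)=\int_0^1\psi(\omega_t)\,dt$. By independence, $X^\omega$ has the conditional law of $X$ given $B^H=\omega$.

**Lemma 2.6.** *Given finitely many $h_i\in C_c^\infty((0,1))$, there are a Borel set $\mathcal A\subset\{\|\omega\|_\infty\le\gamma\}$ with $\mathbb P(B^H\in\mathcal A)>0$ and a constant $C$ such that*

$$
\mathbb E\Big[\mathbf 1_{\mathcal A}(B^H)\,\mathcal R\Big(B^H+\sum_i\varepsilon_ih_i\Big)\Big]\le C\,\mathbb E\,\mathcal R(B^H)
$$

*for all $\varepsilon_i\in[0,1]$ and all measurable $\mathcal R\ge0$.*

*Proof.* Every $h\in C_c^\infty((0,1))$ belongs to the Cameron–Martin space of $B^H$; see [Picard, 2011]. Hence there is a centred Gaussian functional $\hat h$ of $B^H$, linear in $h$, with

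$$
\mathbb E\,\mathcal R(B^H)=\mathbb E\big[\mathcal R(B^H+h)\exp(-\hat h-\tfrac12\mathbb E\hat h^2)\big].
$$

A centred ball has positive Gaussian measure. Take $\mathcal A=\{\|\omega\|_\infty\le\gamma,\ \max_i|\hat h_i|\le K\}$ with $K$ large. ∎

## 3. Lower bounds for memoryless extensions

### 3.1. An entropy inequality for triangular systems

**Definition 3.1.** A *triangular system* of dimension $D$ is an equation

$$
dZ^i_t=A^i(t,X_t,Z^{<i}_t)\,dt+V^i(t,X_t,Z_t^{<i})\circ dX_t,\qquad 1\le i\le D,
$$

where $A^i,V^i$ are polynomials in $z^{<i}=(z^1,\dots,z^{i-1})$ with coefficients in $\mathcal C$. We write $Z_t(z)$ for the solution started at $z$.

The transformation of [Doss, 1977] and [Sussmann, 1978] is explicit for these systems.

**Lemma 3.2.** *There is a change of variables $y^i=z^i-\Gamma^i(t,x,y^{<i})$ such that, for every continuous semimartingale $X$ with $X_0=0$,*

$$
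dY^i_t=\beta^i(t,X_t,Y_t^{<i})\,dt,\qquad Y_0=Z_0 .
$$

*Both $\Gamma^i$ and $\beta^i$ are polynomials in $y^{<i}$ with coefficients in $\mathcal C$. In particular, $Z_1$ is a fixed continuous function of $Z_0$ and the path $X$.*

*Proof.* Suppose the first $i-1$ coordinates have been treated, and express $A^i,V^i$ in the variables $y^{<i}$. Put $\Gamma^i(t,x,y)=\int_0^xV^i(t,x',y)\,dx'$. The Stratonovich chain rule gives

$$
\beta^i=A^i-\partial_t\Gamma^i-\sum_{j<i}\beta^j\partial_{y^j}\Gamma^i .\qquad ∎
$$

Write $\operatorname{Ent}=-\int p\log p$ for differential entropy. We use de Bruijn's identity [Cover and Thomas, 2006, Theorem 17.7.2]. If $U$ has a density and finite variance, $G$ is an independent standard normal variable, and $p_s$ is the density of $U+\sqrt s\,G$, then

$$
\frac{d}{ds}\operatorname{Ent}(U+\sqrt s\,G)=\frac12\int\frac{(\partial_xp_s)^2}{p_s}\,dx,\qquad s>0. \tag{3.1}
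$$

**Lemma 3.3.** *Let $(U,Y)\in\mathbb R\times\mathbb R^D$ have a density, finite second moments and finite entropy. Let $G$ be an independent standard normal variable, and put $U_a=U+\sqrt a\,G$. For bounded measurable $u$, let $\phi(a)=\mathbb Eu(U_a,Y)$. Then, for $a>0$,*

$$
a^2\phi'(a)^2\le\tfrac12\,\mathbb E\operatorname{Var}\big(u(U_a,Y)\mid U,Y\big)\,\big(\operatorname{Ent}(U_a,Y)-\operatorname{Ent}(U,Y)\big).
$$

*Proof.* Let $P_s$ be convolution in $x$ with the Gaussian of variance $s$, and let $p_s(x\mid y)$ be the conditional density of $U_s$ given $Y=y$. For $0<s<a$, the heat equation and an integration by parts give

$$
\phi'(a)=\tfrac12\mathbb E\,\partial_x^2P_{a-s}u(U_s,Y)=-\tfrac12\mathbb E\int\partial_xp_s(x\mid Y)\,\partial_xP_{a-s}u(x,Y)\,dx .
$$

The integration by parts is valid because $p_s\in W^{1,1}$ and the derivatives of $P_{a-s}u$ are bounded. Thus $|\phi'(a)|\le\frac12\sqrt{J(s)e(s)}$, where

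$$
J(s)=\mathbb E\int\frac{(\partial_xp_s)^2}{p_s}(x\mid Y)\,dx,\qquad e(s)=\mathbb E\big(\partial_xP_{a-s}u(U_s,Y)\big)^2 .
$$

Integrating in $s$ and applying Cauchy–Schwarz yields $a^2\phi'(a)^2\le\frac14\int_0^aJ\cdot\int_0^ae$.

For an independent Brownian motion $W$, the process $P_{a-s}u(U+W_s,Y)$ is a martingale closed by $u(U+W_a,Y)$. By Itô's isometry, $\int_0^ae$ is at most the expected conditional variance in the statement.

Finally, apply (3.1) conditionally on $Y$. Adding independent noise does not decrease entropy, so

$$
\int_s^aJ=2\big(\operatorname{Ent}(U_a,Y)-\operatorname{Ent}(U_s,Y)\big)\le2\big(\operatorname{Ent}(U_a,Y)-\operatorname{Ent}(U,Y)\big).
$$

Let $s\downarrow0$. ∎

In the next proposition, the constant does not depend on the coefficients of the system. They enter only through the second moment of the final state.

**Proposition 3.4.** *For $\varepsilon\in[0,1]$, let $dX^\varepsilon=b^\varepsilon(t)\,dt+\sqrt{v^\varepsilon(t)}\,dB$ with $X^\varepsilon_0=0$. Assume that $b,v,\partial_\varepsilon b,\partial_\varepsilon v$ are deterministic, jointly continuous and bounded by $K\ge1$, that $v\ge1/K$, and that $b,v$ do not depend on $\varepsilon$ for $t\le\frac12$.*

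*Let $Z^\varepsilon$ solve a fixed triangular system of dimension $D$, driven by $X^\varepsilon$ and started at $z_0+\delta\xi$. Here $\delta>0$, and $\xi$ is a standard Gaussian vector independent of $B$. If $\|Z^\varepsilon_1\|_2\le\Lambda$ for all $\varepsilon$, then every continuous $f:\mathbb R^D\to[0,1]$ satisfies*

$$
|\mathbb Ef(Z^\varepsilon_1)-\mathbb Ef(Z^0_1)|\le C_K\,\varepsilon\,\big(1+D\log(1+\Lambda/\delta)\big)^{1/2}.
$$

*Proof.* We omit $\varepsilon$ from the notation where possible.

*Step 1: discretization.* Let $n$ be even and $t_j=j/n$. In the variables of Lemma 3.2, define

$$
y_0=z_0+\delta\xi,\qquad y_{j+1}=y_j+\tfrac1n\beta(t_j,X_{t_j},y_j),\qquad z_n=y_n+\Gamma(1,X_1,y_n).
$$

By induction on the coordinate, these are convergent Riemann sums. They are bounded, uniformly in $n$, by a polynomial in $\|X\|_\infty+|y_0|$. Hence $z_n\to Z_1$ almost surely and in $L^2$, and $\|z_n\|_2$ is bounded uniformly in $n$ and $\varepsilon$.

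The sequence $W_j=(X_{t_j},y_j)$ is a Markov chain. Each step first applies a triangular diffeomorphism of Jacobian one. It then adds $\nu_j+\sqrt{a_j}\,G_j$ to the first coordinate, where $\nu_j$ and $a_j$ are the integrals of $b$ and $v$ over $[t_j,t_{j+1}]$, and the $G_j$ are independent standard normal variables.

*Step 2: the total entropy gain.* Given $X_{t_1},\dots,X_{t_j}$, the vector $y_j$ is a volume-preserving image of $y_0$. Conditioning reduces entropy, so

$$
\operatorname{Ent}(W_j)\ge\operatorname{Ent}(X_{t_j})+\tfrac D2\log(2\pi e\delta^2),\qquad j\ge1 .
$$

Together with the moment bounds, this shows that these entropies are finite. Gaussians maximize entropy at a given second moment, so

$$
\operatorname{Ent}(W_n)=\operatorname{Ent}(X_1,z_n)\le\operatorname{Ent}(X_1)+\tfrac D2\log(2\pi e\|z_n\|_2^2).
$$

Put $E_j=\operatorname{Ent}(W_{j+1})-\operatorname{Ent}(W_j)\ge0$. Since $\operatorname{Var}X_1\le K$ and $\operatorname{Var}X_{1/2}\ge1/(2K)$,

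$$
\sum_{j\ge n/2}E_j\le\tfrac12\log(2K^2)+D\log(\|z_n\|_2/\delta). \tag{3.2}
$$

*Step 3: sensitivity to the volatility.* The expectation $\Theta=\mathbb Ef(z_n)$ is a smooth function of the parameters $(\nu_j,a_j)$. Write $\mathbb E[f(z_n)\mid W_{j+1}]=u_j(W_{j+1})$. Neither $u_j$ nor the law of $W_j$ depends on $(\nu_j,a_j)$.

Let $s_j=\mathbb E\operatorname{Var}(u_j(W_{j+1})\mid W_j)$. These are the variances of martingale increments, so $\sum_js_j\le\operatorname{Var}f(z_n)\le1$.

Apply Lemma 3.3 to $(X_{t_j}+\nu_j,y_{j+1})$, which has the same entropy as $W_j$. Differentiating the Gaussian density handles the mean. We obtain

$$
|a_j\partial_{a_j}\Theta|\le\sqrt{s_jE_j},\qquad|\partial_{\nu_j}\Theta|=a_j^{-1/2}\big|\mathbb E[u_j(W_{j+1})G_j]\big|\le\sqrt{s_j/a_j}.
$$

Only the steps $j\ge n/2$ depend on $\varepsilon$. Moreover $|\partial_\varepsilon a_j|\le K^2a_j$ and $\sum_j(\partial_\varepsilon\nu_j)^2/a_j\le K^3$. By Cauchy–Schwarz,

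$$
\Big|\frac{d\Theta}{d\varepsilon}\Big|\le K^2\Big(\sum_{j\ge n/2}E_j\Big)^{1/2}+K^{3/2}.
$$

Insert (3.2), integrate in $\varepsilon$, and let $n\to\infty$ by dominated convergence. ∎

### 3.2. Lower bound on the error

For the classes $\mathcal L$, $\mathcal N$ and $\mathcal I$, put respectively

$$
D_*=m^{\lfloor k/2\rfloor},\qquad D_*=m^k,\qquad D_*=w .
$$

In this subsection $M\ge\max(2,m)$, and also $M\ge w$ for the class $\mathcal I$. The reduction for linear readouts in the next lemma is the Hankel realization of [Fliess, 1974].

**Lemma 3.5.** *Every $F$ in one of the three classes equals $g(Z_1(z_0))$ for a triangular system of dimension $D\le CD_*$, where $|z_0|\le1$ and $g$ satisfies (2.2) with constant $M^C$. Each coordinate of $Z_1(z)$ is a polynomial in $z$ and $\mathbf{Sig}^{k'}(\bar X)_{01}$, of degree at most $C$ and with coefficients bounded by $M^C$. Here $k'=k$, or $k'=2^L$ for the class $\mathcal I$.*

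*Proof.* Declare the words in the $m+2$ letters of $\bar X$ orthonormal. For a combination of words $\ell$ and a word $\mathbf u$, let $\ell/\mathbf u=\sum_{\mathbf w}\ell_{\mathbf{wu}}\mathbf w$.

Let $E$ be a space of combinations of words of length at most $k$ that is stable under $\ell\mapsto\ell/a$ for every letter $a$. Choose an orthonormal basis $(f_i)$ of $E$ adapted to the filtration by length. The processes $Z^i_t=\langle\mathbf{Sig}(\bar X)_{0t},f_i\rangle$ solve

$$
dZ=\sum_aA_aZ\circ d\bar X^a,\qquad|Z_0|\le1 .
$$

The matrices $A_a$ are strictly lower triangular and have norm at most one, and any product of $k+1$ of them vanishes. Hence the system is triangular, and

$$
Z_1(z)=\sum_{j\le k}\ \sum_{a_1,\dots,a_j}\langle\mathbf{Sig}(\bar X)_{01},a_1\cdots a_j\rangle\,A_{a_j}\cdots A_{a_1}z .
$$

For $\mathcal N$, let $E$ be spanned by all words of length at most $k$, with the words as basis.

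For $\mathcal L$, let $E$ be spanned by the empty word and all $\ell/\mathbf u$. Put $q=\lfloor k/2\rfloor$. There are at most $2(m+2)^q$ words of length at most $q$, and $\ell/\mathbf u$ lies in their span when $|\mathbf u|>q$. Thus $\dim E\le4(m+2)^q$. The readout is linear, with norm $|\ell|\le M^C$.

For $\mathcal I$, subtract the initial values of the $Z^i$ and move that of $Z^w$ into the readout. Then $z_0=0$ and

$$
dZ^i=\sum_a\ell^i_a\circ dP^a+\sum_{a,b}\ell^i_{ab}P^a\circ dP^b,
$$

where $P$ consists of $\bar X-\bar X_0$ and the earlier layers. Substituting the earlier equations shows that this is a triangular system. Now start it at $z$. By induction, a path in layer $j$ is a model of $\bar X$ of level $2^j$. Its coefficients are polynomials in $z$ of degree at most $2^j$, with coefficients bounded by $M^C$. ∎

**Theorem 3.6.** *Let $X$ follow the latent volatility model, and fix $k,L\ge1$. For all $m,w\ge1$ and all $M$ as above, every $F$ in $\mathcal L(m,k,M)$, $\mathcal N(m,k,M)$ or $\mathcal I(m,L,w,M)$ satisfies*

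$$
\mathbb E|F-Q_1|^2\ge\frac{c}{D_*\log M}.
$$

*Proof.* We use Le Cam's two-point method conditionally on $B^H$. By Lemmas 3.2 and 3.5, $F$ is a fixed function of the path $X$. Put $\mathcal R(\omega)=\mathbb E|F(X^\omega)-Q(\omega)|^2$, so that $\mathbb E|F-Q_1|^2=\mathbb E\mathcal R(B^H)$.

Fix a nonzero $h\in C_c^\infty((\frac12,1))$ with $0\le h\le\gamma$, and take $\mathcal A$ from Lemma 2.6. Let $\omega\in\mathcal A$. The family $X^{\omega+\varepsilon h}$ satisfies the hypotheses of Proposition 3.4, with $K$ independent of $\omega$. Also

$$
\Delta:=Q(\omega+\varepsilon h)-Q(\omega)\ge c_1\varepsilon .
$$

For these inputs $\|\bar X^a\|_{(p)}\le CM$. By (2.1), the truncated signature has $L^p$ norm at most $M^C$. The polynomials of Lemma 3.5 have at most $M^C$ monomials, and $\|\xi\|_p\le M^C$. Put $F^\delta=g(Z_1(z_0+\delta\xi))$. For $\delta\le1$, Hölder's inequality then gives

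$$
\|Z_1(z_0+\delta\xi)\|_2\le M^{C_1},\qquad\|F^\delta-F\|_2\le\delta M^{C_1},
$$

uniformly in $\omega\in\mathcal A$ and $\varepsilon\in[0,1]$.

Take $\delta=M^{-C_1-s}$ with $s\ge1$. The bound in Proposition 3.4 is at most $C_2\varepsilon(sD_*\log M)^{1/2}$, where $C_2\ge1$ does not depend on $s$. Choose

$$
\varepsilon=(2C_2)^{-1}(sD_*\log M)^{-1/2}\le1 .
$$

Since $D_*\log M\le M^C$ and $M\ge2$, we can fix a constant $s$ such that $M^{-s}\le c_1\varepsilon/8$.

Apply the proposition to $f(z)=\min(1,|g(z)-Q(\omega)|/\Delta)$. Its expectation under $\omega$ is at most $(\sqrt{\mathcal R(\omega)}+M^{-s})/\Delta$. Its expectation under $\omega+\varepsilon h$ is at least $1-(\sqrt{\mathcal R(\omega+\varepsilon h)}+M^{-s})/\Delta$. The two differ by at most $\frac12$, so

$$
\sqrt{\mathcal R(\omega)}+\sqrt{\mathcal R(\omega+\varepsilon h)}\ge\tfrac12\Delta-2M^{-s}\ge\tfrac14c_1\varepsilon .
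$$

Square, integrate over $\mathcal A$, and apply Lemma 2.6. This gives $\mathbb E\mathcal R(B^H)\ge c\varepsilon^2$. ∎

### 3.3. Lower bound on the level

We now remove all restrictions on dimension and size. A linear model of level $k$ turns out to see the path at only about $k/2$ times at once.

Let $J_i$ denote any process of the form

$$
J_i(t)=\int_{0<t_1<\dots<t_i<t}\ \prod_{l=1}^if_l(t_l,X_{t_l})\,dt_1\cdots dt_i,\qquad f_l\in\mathcal C,
$$

with $J_0=1$. Let $\mathcal K_k$ be the span of the $J_i$ with $2i\le k$ and of the processes $J_i(t)f(t,X_t)$ with $f\in\mathcal C$ and $2i+1\le k$.

**Lemma 3.7.** *Every level-$k$ model of a memoryless extension lies in $\mathcal K_k$. One representation serves for all continuous semimartingales $X$ with $X_0=0$.*

*Proof.* It suffices to show that integration against $\varphi(t,X_t)$, with $\varphi\in\mathcal C$, maps $\mathcal K_k$ into $\mathcal K_{k+1}$. First,

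$$
\int_0^tJ_i\circ d\varphi=J_i(t)\varphi(t,X_t)-J_i(0)\varphi(0,0)-\int_0^t\varphi\,dJ_i .
$$

The last term is again of type $J_i$, or is zero, so the sum lies in $\mathcal K_{2i+1}$.

Next, given $f\in\mathcal C$, choose $A\in\mathcal C$ with $\partial_xA=f\partial_x\varphi$. Then

$$
\int_0^tJ_if\circ d\varphi=\int_0^tJ_i\circ dA+\int_0^tJ_i\,(f\partial_t\varphi-\partial_tA)\,ds\in\mathcal K_{2i+2}.\qquad∎
$$

We shall compare processes that share low-order marginals but have different quadratic variations. The idea of matching finitely many marginals is familiar from the weak Brownian motions of [Föllmer et al., 2000].

**Theorem 3.8.** *Let $X$ follow the latent volatility model, let $N\ge2$, and put $r=\lfloor N/2\rfloor$. The variable $T_N=Q_1^rX_1^{N-2r}$ is the terminal value of a branched model of level $N$. There is $c>0$ such that*

$$
\mathbb E\big|\mathbf S^{k_N-1}_\ell(\bar X)_{01}-T_N\big|^2\ge c
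$$

*for every $\ell$ and every memoryless extension, of any dimension and size.*

*Proof.* The first assertion follows from (1.1). Let $F=\mathbf S_\ell^{k_N-1}(\bar X)_{01}$, regarded as a function of the path, and put

$$
\mathcal R(\omega)=\mathbb E\big|F(X^\omega)-Q(\omega)^r(X_1^\omega)^{N-2r}\big|^2 .
$$

*Step 1: perturbed inputs.* Divide $(0,1]$ into consecutive intervals $I_1,\dots,I_{r+1}$ of equal length. For $i\le r$, choose smooth $h_i,\chi_i$ with compact support in the interior of $I_i$, such that $0\le h_i\le\gamma$, $h_i\ne0$, and $\chi_i=1$ on the support of $h_i$. Choose a smooth $\zeta$ that vanishes off $I_{r+1}$ and has $\zeta(1)=1$. Take $\mathcal A$ from Lemma 2.6.

Let $\kappa\ge1$ be a constant to be fixed, and let $\omega\in\mathcal A$. Put

$$
d_i(t)=\psi(\omega_t+h_i(t)/\kappa)-\psi(\omega_t),\qquad\Delta_i=\int_0^1d_i\,dt .
$$

Then $0\le d_i\le C/\kappa$ and $\Delta_i\ge c/\kappa$. Let $U^1,\dots,U^r$ be independent of each other and of $B$, with

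$$
dU^i_t=-\kappa d_i(t)U_t^i\,dt+\sqrt{d_i(t)}\,dW^i_t,\qquad U^i_0\sim N\big(0,1/(2\kappa)\big),
$$

where the $W^i$ are Brownian motions. Each $U^i_t$ has the same law as $U^i_0$.

Let $\eta\in\{0,1\}^{\lceil N/2\rceil}$, and set $\eta_{r+1}=0$ when $N$ is even. Define

$$
\tilde X^\eta_t=X^\omega_t+\sum_{i\le r}\chi_i(t)\,U^i_{\eta_it}+\eta_{r+1}\zeta(t),\qquad\omega^\eta=\omega+\frac1\kappa\sum_{i\le r}\eta_ih_i .
$$

Thus $\eta_i$ decides whether $U^i$ is frozen or moving.

*Step 2: an alternating sum annihilates the model.* We claim that

$$
\sum_\eta(-1)^{|\eta|}\,\mathbb EF(\tilde X^\eta)=0. \tag{3.3}
$$

The level $k_N-1$ equals $4r-1$ for even $N$ and $4r$ for odd $N$. By Lemma 3.7 and Fubini's theorem, it suffices to treat two kinds of function. The first depends on the path at time $1$ and at no more than $2r-1$ other times. The second occurs only for odd $N$, and depends on the path at $2r$ times.

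Suppose that some $I_i$ with $i\le r$ contains at most one of the times. The $i$th perturbation vanishes off $I_i$, is independent of the other terms, and has one-time marginals that do not depend on $\eta_i$. So the expectation does not depend on $\eta_i$, and the alternating sum vanishes.

Otherwise the function is of the second kind, and each of $I_1,\dots,I_r$ contains exactly two times. Then $I_{r+1}$ contains none, and the expectation does not depend on $\eta_{r+1}$. This proves (3.3).

For the target, $Q(\omega^\eta)=Q(\omega)+\sum_{i\le r}\eta_i\Delta_i$ and $\tilde X^\eta_1=X_1^\omega+\eta_{r+1}$. Therefore

$$
\Big|\sum_\eta(-1)^{|\eta|}\,Q(\omega^\eta)^r\,\mathbb E(\tilde X_1^\eta)^{N-2r}\Big|=r!\,\Delta_1\cdots\Delta_r\ge c\kappa^{-r}. \tag{3.4}
$$

*Step 3: return to the given law.* The martingale part of $\tilde X^\eta$ has bracket $\int\psi(\omega^\eta_t)\,dt$. By Lévy's theorem there is a Brownian motion $\tilde B$ with

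$$
d\tilde X^\eta_t=\mu(\omega^\eta_t)\,dt+\sqrt{\psi(\omega^\eta_t)}\,(d\tilde B_t+\vartheta_t\,dt),
$$

where

$$
\sqrt{\psi(\omega^\eta_t)}\,\vartheta_t=\mu(\omega_t)-\mu(\omega_t^\eta)+\eta_{r+1}\zeta'(t)+\sum_{i\le r}\big(\chi_i'(t)-\eta_i\kappa d_i(t)\big)U^i_{\eta_it}.
$$

Thus $\vartheta_t$ is Gaussian, with bounded mean and variance at most $C/\kappa$, where $C$ does not depend on $\kappa$ or $\omega$. Fix $\kappa$ so that this variance is at most $1/12$. Jensen's inequality then gives $\mathbb E\exp(3\int_0^1\vartheta^2dt)\le C$.

By Novikov's criterion, $\mathcal E=\exp(-\int\vartheta\,d\tilde B-\frac12\int\vartheta^2dt)$ is a probability density. Under it, $\tilde X^\eta$ has the law of $X^{\omega^\eta}$. By Cauchy–Schwarz and the exponential supermartingale bound,

$$
\mathbb E\,\mathcal E^{-1}\le\Big(\mathbb Ee^{2\int\vartheta d\tilde B-2\int\vartheta^2dt}\Big)^{1/2}\Big(\mathbb Ee^{3\int\vartheta^2dt}\Big)^{1/2}\le C .
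$$

Another application of Cauchy–Schwarz gives

$$
\mathbb E\big|F(\tilde X^\eta)-Q(\omega^\eta)^r(\tilde X_1^\eta)^{N-2r}\big|\le C\sqrt{\mathcal R(\omega^\eta)} .
$$

Together with (3.3) and (3.4), this shows that $\sum_\eta\mathcal R(\omega^\eta)\ge c$ for every $\omega\in\mathcal A$. Lemma 2.6 gives $\mathbb E\mathcal R(B^H)\ge c$. ∎

## 4. Construction of optimal extensions

In this section $X$ is any regular Itô process. We use exponential kernels, as in continuous-time versions of realized kernel estimators [Barndorff-Nielsen et al., 2008]. For exponential weights in signatures, see also [Bloch et al., 2026].

Let $\lambda\ge1$ and $Y_t=\int_0^tK(t,s)\,dX_s$, where $K$ is deterministic and $|K(t,s)|\le e^{-\lambda(t-s)}$. The Burkholder–Davis–Gundy and Minkowski inequalities give $\sup_t\|Y_t\|_p\le C\lambda^{-1/2}$. Hence

$$
\Big\|\int Y\,dX\Big\|_{(p)}\le C\lambda^{-1/2}. \tag{4.1}
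$$

### 4.1. Attaining the optimal level

**Theorem 4.1.** *Let $P$ be a branched model of level $N$. For $\lambda\ge1$, put $\bar X_t=(t,X_t,e^{\lambda t},e^{-\lambda t})$. There is $\ell$, independent of $X$, such that for every regular Itô process and every $p\ge2$,*

$$
\sup_t\big\|\mathbf S^{k_N}_\ell(\bar X)_{0t}-P_t\big\|_p\le C\lambda^{-1/2}.
$$

*Proof.* The processes $U^\pm_t=\int_0^te^{\pm\lambda s}\circ dX_s$ are models of $\bar X$ of level two. So $Q^\lambda=2\int U^+\circ dU^-$ is a model of level four. Since $[U^+,U^-]=Q$,

$$
Q^\lambda_t=Q_t+2\int_0^tY^\lambda_s\,dX_s,\qquad Y^\lambda_t=\int_0^te^{-\lambda(t-s)}dX_s .
$$

By (4.1), $\|Q^\lambda-Q\|_{(p)}\le C\lambda^{-1/2}$.

Expand $P$ by Lemma 2.2 and replace each occurrence of $Q$ by $Q^\lambda$, one at a time. By (2.1), the total error is at most $C\lambda^{-1/2}$. A word with $i$ letters $Q$ has at most $N-2i$ other letters. It therefore becomes a model of level at most $4i+(N-2i)\le k_N$. ∎

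### 4.2. Attaining the optimal error

The preceding extension has size about $e^\lambda$, so its squared error is of order $1/\log M$. To use $m$ coordinates fully, we restart the exponentials on many short blocks, and select each block by a product of coordinates.

**Theorem 4.2.** *Fix $k\ge4$ and $L\ge2$. There is $C_0$, depending only on $k$, such that the following holds for $M\ge m^{C_0}$. Each class below contains a model $F$, independent of $X$, that satisfies the stated bound for every regular Itô process.*

1. *In $\mathcal L(m,k,M)$, for $m>k$: $\ \mathbb E|F-Q_1|^2\le C/(m^{\lfloor k/2\rfloor}\log M)$.*
2. *In $\mathcal N(m,k,M)$, for $m>k$: $\ \mathbb E|F-Q_1|^2\le C/(m^k\log M)$.*
3. *In $\mathcal I(m,L,w,M)$, for $m\ge3$ and $3\le w\le m^2$: $\ \mathbb E|F-Q_1|^2\le C/(w\log M)$.*

*Proof.* *Step 1: the extension.* Let $2\le q\le k$ and $n\ge1$ satisfy $(q+1)n\le m$. Put

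$$
R=n^q,\qquad\rho=M^{-1/4},\qquad\lambda=\tfrac14R\log M .
$$

Taking $C_0$ large ensures that $\rho\le\frac18$, that $\lambda\ge1$, and that $CR^2\le M^{1/4}$ for each constant $C$ in the size estimates below.

Divide $[0,1)$ into $R$ equal blocks $I_\alpha$, indexed in lexicographic order by $\alpha\in\{1,\dots,n\}^q$. Let $s(t)$ be the time elapsed since the start of the current block.

Choose smooth functions $\chi,\tilde\chi$ with values in $[0,1]$ and derivatives bounded by $CR/\rho$. In terms of the distance to the grid $R^{-1}\mathbb Z$, we require that:

- $\chi$ vanishes up to distance $\rho/R$ and equals one from $2\rho/R$ on;
- $\tilde\chi$ vanishes up to distance $\rho/(2R)$ and equals one from $\rho/R$ on.

Define the smooth functions

$$
\theta_{j,i}=\tilde\chi\sum_{\alpha:\,\alpha_j=i}\mathbf 1_{I_\alpha},\qquad\varphi^\pm_i=\chi\,e^{\pm\lambda s}\,\theta_{1,i}.
$$

Let $\Phi$ consist of the $(q+1)n$ functions

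$$
\varphi_i^\pm(t),\qquad\theta_{j,i}(t)\quad(2\le j\le q-1),\qquad x\,\theta_{q,i}(t),\qquad1\le i\le n,
$$

padded with zeros. Since $e^{\lambda s}\le M^{1/4}$, its size is at most $C(R/\rho+\lambda)M^{1/4}\le CRM^{1/2}\le M$.

*Step 2: the estimator.* On $\{\chi>0\}$, the functions $\theta_{j,i}$ are locally constant and indicate the digits of the current block. Therefore

$$
U^\pm_\alpha(t):=\int_0^t\varphi^\pm_{\alpha_1}\theta_{2,\alpha_2}\cdots\theta_{q-1,\alpha_{q-1}}\circ d(X\theta_{q,\alpha_q})=\int_0^t\mathbf 1_{I_\alpha}\chi\,e^{\pm\lambda s}\,dX .
$$

These are models of $\bar X$ of level $q$, with coefficient sums at most $C$. Put

$$
F=2\sum_\alpha\int_0^1U^+_\alpha\circ dU^-_\alpha .
$$

Converting to Itô form,

$$
F=\int_0^1\chi^2v_t\,dt+2\int_0^1Y_t\,dX_t,\qquad Y_t=\chi(t)\int_{t-s(t)}^t\chi(u)e^{-\lambda(t-u)}dX_u .
$$

The set $\{\chi\ne1\}$ has measure at most $4\rho$. By (4.1), and because $R\log M\le CM^{1/2}$,

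$$
\mathbb E|F-Q_1|^2\le C(\rho^2+\lambda^{-1})\le\frac{C}{R\log M}. \tag{4.2}
$$

*Step 3: the three classes.* For (1), take $q=\lfloor k/2\rfloor$ and $n=\lfloor m/(q+1)\rfloor$. Then $F$ is a model of level $2q\le k$ with coefficient sum at most $CR\le M$, and $R\ge cm^q$.

For (2), take $q=k$ and $n=\lfloor m/(k+1)\rfloor$, so that $R\ge cm^k$. The sums

$$
U^\pm=\sum_\alpha U_\alpha^\pm=\sum_i\int\varphi_i^\pm\circ dX
$$

are models of level two, and

$$
F=2\int_0^1U^+\circ dU^--2\sum_{\alpha<\alpha'}U^+_\alpha(1)\,U^-_{\alpha'}(1).
$$

The first term is a model of level $4\le k$. The second is a quadratic form in $\mathbf{Sig}^k(\bar X)_{01}$. The total coefficient sum is at most $CR^2\le M$, so (2.2) holds.

For (3), take $q=2$ and $n=\min\big(\lfloor m/3\rfloor,\lfloor\sqrt{(w-1)/2}\rfloor\big)$. The first layer computes the $2R$ paths $U^\pm_\alpha$, padded with zero paths, and the second computes $F$. Here $2R+1\le w$ and $R\ge cw$.

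In each case (4.2) gives the claim. ∎

Theorems 3.6 and 4.2 together prove the table in Section 1.

## 5. Application: rough volatility

Consider the model of [Ali and Feng, 2025, Section 5]:

$$
\frac{dS_t}{S_t}=\sqrt{V_t}\,dB_t-\tfrac12V_t\,dt,\qquad V_t=a(Z_t-b)^2+c_0,\qquad dZ_t=\sigma\sqrt{V_t}\,dB^H_t .
$$

The parameters are positive and $V_0>c_0$, as in their simulation. We take $B$ and $B^H$ independent and solve the last equation pathwise. Then

$$
V_t=c_0\cosh^2(u_0+\sigma\sqrt a\,B^H_t)
$$

for some $u_0\ne0$. Hence $X=\log(S/S_0)$ satisfies Definition 2.5, with $\mu=-\psi$.

**Corollary 5.1.** *Let the input be $(t,X_t)$ for this log-price. Let $\Phi$ be a $\tanh$ network of fixed depth. Suppose that its widths, including the output width, its weights and all signature coefficients are bounded by $W\ge2$.*

1. *Linear regression on $\mathbf{Sig}^k(\bar X)_{01}$ with $k\le3$ estimates $Q_1$ with mean squared error at least $c$, for every $W$.*
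2. *Two level-two layers with a scalar hidden path estimate $Q_1$ with mean squared error at least $c/\log W$. Root mean squared error $\varepsilon$ therefore requires $W\ge e^{c/\varepsilon^2}$.*

*Proof.* The coordinates of $\Phi$ lie in $\mathcal C$. By the chain rule, the extension has size at most $W^C$, where $C$ depends on the depth. Apply Theorem 3.8 with $N=2$, and Theorem 3.6 with $L=w=2$. ∎

These are the two architectures of [Ali and Feng, 2025, Sections 5.3–5.4]. Their experiment also gives the network an estimate of the volatility driver, so the corollary does not contradict their reported fits. It limits what those architectures can extract from the price alone.

**Remark 5.2.** One coordinate with memory removes both obstructions for $Q$. If $dY^\lambda=-\lambda Y^\lambda dt+dX$ with $Y^\lambda_0=0$, then $2\int Y^\lambda\circ dX$ is a level-two model of $(X,Y^\lambda)$. By (4.1), its mean squared error is at most $C/\lambda$. A weight of order $\varepsilon^{-2}$ now suffices. This equation contracts volume, so Proposition 3.4 does not apply to it.

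**Remark 5.3.** Our theorems concern the continuous-time signature. On a fixed grid of mesh $\tau$, linear interpolation of the extended samples introduces one step of memory, which weights tuned to the grid can exploit. For the interpolation of $(t,x,tx,x^2)$, a direct calculation gives

$$
2\int(tx)\,dx-\int t\,d(x^2)=\frac\tau2\sum_j(x_{j+1}-x_j)^2 ,
$$

whereas the left side vanishes in continuous time. The lower bounds do not cover such uses of discretization error.

**Remark 5.4.** For nonlinear readouts at levels two and three, Theorem 3.6 holds, but we do not prove a matching upper bound. The lower bounds also use the independence of $B$ and $B^H$, so they do not cover models with leverage.
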